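\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\eps}{\varepsilon}

\title{An order barrier for distributed sub-optimal resource allocation\\ over weight-balanced graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The singular perturbation algorithm of Liang, Zeng and Hong allocates a resource over a weight-balanced graph with error $O(\eps)$, where $1/\eps$ is the coupling gain. We determine how far this order can be raised. We consider algorithms in which all agents run one smooth time-invariant rule, coupled through the Laplacian with gain $1/\eps$. We require a unique, exponentially stable equilibrium for all strongly connected weight-balanced graphs, all smooth strongly convex costs and all $\eps$. We prove that if each agent evaluates its gradient at $k$ points, then the relative error has order at most $k$ in $\eps$, however many variables are stored and exchanged. A cascade attains order $k$. The barrier persists when the graphs are allowed only an arbitrarily small asymmetry. It disappears for undirected graphs, and also when a strong convexity modulus is known: in both cases one gradient evaluation suffices for any order.
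\end{abstract}

\section{Introduction}

In distributed resource allocation, a group of agents divides a common resource so as to minimize the sum of their private costs, and each agent hears only from its neighbors. Over undirected graphs, continuous-time algorithms with integral action find the exact solution from any initial state \cite{Yi}. Such dynamics can fail to converge on weight-balanced directed graphs \cite{GC}. Exact algorithms for directed graphs therefore use something extra, such as spectral information about the Laplacian \cite{CC}, a constraint on the initial state \cite{Su}, or adaptive gains \cite{Zhang}.

Liang, Zeng and Hong \cite{LZH} chose instead to give up exactness. Their algorithm,
\begin{equation}\label{eq:LZH}
\dot x_i=-\nabla f_i(x_i)-\lambda_i,\qquad
\dot\lambda_i=x_i-b_i-\frac1\eps\sum_{j}a_{ij}(\lambda_i-\lambda_j),
\end{equation}
contains no constant of the graph or of the costs, and its equilibrium lies within $O(\eps)$ of the optimum. The later extension to constrained problems \cite{LZCH} also has an error bound linear in $\eps$. A higher order would be valuable, because a large gain makes the dynamics stiff. For average consensus, the steady-state error can be reduced by chaining linear filters \cite{FG,Seb}. One might therefore expect that more states and more messages would raise the order of \eqref{eq:LZH}.

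The negative results known to us do not decide this. They exclude exact convergence for algorithms without auxiliary memory \cite{QL,SVL}, or show that particular protocols become unstable on some graphs \cite{GC,TBS}. They place no limit on the accuracy of algorithms with arbitrarily many states and messages. Our motivation is to find such a limit. The model is Dahlquist's second barrier in numerical analysis and its multistage extension \cite{Dahl,WHN}, in which unconditional stability caps the order of a method. Our proof is unrelated to those.

The paper makes three contributions. They concern algorithms in which all agents run the same continuously differentiable, time-invariant rule with Laplacian coupling. We call such an algorithm \emph{tuning-free} if it has a unique, exponentially stable equilibrium for all graphs in a given class, all smooth strongly convex costs and all $\eps$.
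(i) A tuning-free algorithm over weight-balanced graphs with $k$ gradient evaluations per agent has order at most $k$ (Theorem~\ref{thm:barrier}). Hence \eqref{eq:LZH} has the best order among those with one evaluation. This remains true if stability is required only on graphs whose opposite edge weights differ by an arbitrarily small fixed fraction.
(ii) We extend the barrier in two directions. The rule may depend on $\eps$, if its dimension and static gains stay bounded (Theorem~\ref{thm:uniform}). A linear initialization-free rule may have a continuum of equilibria, if it converges on all strongly connected weight-balanced graphs (Theorem~\ref{thm:continuum}).
(iii) We give matching designs (Theorem~\ref{thm:designs}). With $k$ evaluations, $m$ transmitted scalars and allocations in $\R^n$, the best order of a tuning-free algorithm is $\min\{k,\lfloor m/n\rfloor\}$. It becomes $\lfloor m/n\rfloor$ if the graph is undirected or a strong convexity modulus is known (Corollary~\ref{cor:table}).

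Section 2 defines the class of algorithms, and Section 3 lists the designs. Section 4 contains the theorems and their proofs, and Section 5 concludes.

\emph{Notations:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\otimes$ is the Kronecker product, and $\adj$ is the adjugate. We write $\col(\cdot)$ for a stacked column, $e_1$ for the first unit vector and $1_N$ for the all-ones vector. Bold letters stack the variables of all agents.

\section{Preliminaries and Formulation}

This section collects some standard facts and then states the problem.

\subsection{Preliminaries}

A graph on $N\ge1$ nodes has weights $a_{ij}\ge0$, where $a_{ij}>0$ means that $i$ receives from $j$. Its Laplacian is given by $(Lv)_i=\sum_ja_{ij}(v_i-v_j)$. The graph is weight-balanced if $1_N^TL=0$. For $\delta\in[0,1]$, let $\sG_\delta$ be the class of strongly connected weight-balanced graphs, of any size, such that
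\begin{equation}\label{eq:asym}
|a_{ij}-a_{ji}|\le\delta\,(a_{ij}+a_{ji})\quad\text{for all } i,j .
\end{equation}
Thus $\sG_0$ consists of the connected undirected graphs, and $\sG_1$ is the class used in \cite{LZH}. Each $\sG_\delta$ contains the one-node graph and is closed under scaling all weights by a positive constant.

\begin{lemma}\label{lem:standard}
The following facts are standard.
\begin{enumerate}[1)]
\item For a graph in $\sG_1$, the matrix $(L+L^T)/2$ is positive semidefinite and its kernel is spanned by $1_N$ \cite{BCM}.
\item An equilibrium of a continuously differentiable vector field is locally exponentially stable if and only if the Jacobian there is Hurwitz \cite[Corollary 4.3]{Khalil}.
\item A continuous map $\Phi$ of a Euclidean space into itself with $(u-v)^T(\Phi(u)-\Phi(v))\ge c\|u-v\|^2$ for some $c>0$ has exactly one zero \cite[Theorem 2.3.3]{FP}.
\end{enumerate}
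\end{lemma}

We write $\sigma$ for the smallest positive eigenvalue of $(L+L^T)/2$, with $\sigma=\infty$ if $N=1$.

\subsection{Problem formulation}

Agent $i$ has a cost $f_i:\R^n\to\R$ and a local resource $b_i\in\R^n$. The problem is
\begin{equation}\label{eq:problem}
\min_{\bm x}\ f(\bm x)=\sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^Nx_i=\sum_{i=1}^Nb_i .
\end{equation}

\begin{assumption}\label{as:cost}
The costs are twice continuously differentiable and $c_0$-strongly convex for some $c_0>0$, that is, $\nabla^2f_i\ge c_0I_n$.
\end{assumption}

The modulus $c_0$ belongs to the instance and is not given to the designer. The solution $\bm x^*$ is the unique feasible point at which all the gradients $\nabla f_i(x_i^*)$ agree.

An \emph{algorithm with $k$ gradient evaluations and $m$ transmitted scalars} is a system
\begin{equation}\label{eq:class}
\left\{
\begin{aligned}
\dot\xi_i&=F(\xi_i,g_i,u_i,b_i),\qquad x_i=X(\xi_i),\\
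g_i&=\col\big(\nabla f_i(Q_1(\xi_i)),\dots,\nabla f_i(Q_k(\xi_i))\big),\\
u_i&=\eps^{-1}\textstyle\sum_{j}a_{ij}\big(Y(\xi_i)-Y(\xi_j)\big).
\end{aligned}\right.
\end{equation}
The state $\xi_i\in\R^r$ has any finite dimension, and $Y$ takes values in $\R^m$. The maps $F,X,Y,Q_1,\dots,Q_k$ form the \emph{rule}. They are continuously differentiable and do not depend on the agent, the graph, the costs or $\eps$. Algorithm \eqref{eq:LZH} has $k=1$ and $m=n$.

\begin{definition}\label{def:main}
Algorithm \eqref{eq:class} is \emph{tuning-free over $\sG_\delta$} if it has a unique equilibrium, which is locally exponentially stable, for every graph in $\sG_\delta$, all costs satisfying Assumption~\ref{as:cost}, all $\bm b$ and all $\eps>0$. Let $\bar{\bm x}(\eps)$ be the allocation at this equilibrium. The algorithm has \emph{order} $p>0$ if, for each such graph and costs, there are $\gamma,\eps_0>0$ with
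\begin{equation}\label{eq:order}
\|\bar{\bm x}(\eps)-\bm x^*\|\le\gamma\,\eps^p\,\|\bm b-\bm x^*\|\qquad\text{for all }\eps\in(0,\eps_0),\ \|\bm b\|\le1 .
\end{equation}
\end{definition}

The factor $\|\bm b-\bm x^*\|$ follows \cite[Theorem 3]{LZH}, where the error constant is proportional to the norm of a solution of $(L\otimes I_n)\bm\lambda_0=\bm b-\bm x^*$. Since weights can be scaled, requiring stability for all $\eps$ is the same as requiring it below a graph-independent threshold. The analysis in \cite{LZH} uses a threshold that depends on the instance, but Theorem~\ref{thm:designs} shows that \eqref{eq:LZH} is tuning-free over $\sG_1$.

Our goal is to find the largest order of a tuning-free algorithm for given $k$, $m$ and $\delta$.

\section{Distributed algorithm design}

In this section we give three algorithms of a prescribed integer order $p$. Each transmits $m=pn$ scalars. Throughout, $\cL=\eps^{-1}L\otimes I_n$.

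The error of \eqref{eq:LZH} is proportional to $\|\bm b-\bm x^*\|$, and its equilibrium is feasible. Its output can therefore serve as an improved $\bm b$ for a second copy. With $\bm x^0=\bm b$ and output $\bm x^p$, this gives
\begin{equation}\label{eq:cascade}
\dot{\bm x}^j=-\nabla f(\bm x^j)-\bm\lambda^j,\qquad
\dot{\bm\lambda}^j=-\cL\bm\lambda^j+\bm x^j-\bm x^{j-1},\qquad j=1,\dots,p .
\end{equation}
This is the defect correction principle \cite{Stetter}, in the form used for average consensus in \cite{FG}. It needs $k=p$ evaluations.

The other two designs have $k=1$ and $p\ge2$. For undirected graphs, write $p=2\bar p+\iota$ with $\iota\in\{0,1\}$, set $\bm z^{\bar p+1}=\iota\bm\lambda^{\bar p}$, and take
\begin{equation}\label{eq:ladder}
\left\{
\begin{aligned}
\dot{\bm x}&=-\nabla f(\bm x)-\bm\lambda^0,&
\dot{\bm\lambda}^0&=\bm x-\bm b-\cL\bm z^1,\\
\dot{\bm z}^j&=\cL\bm\lambda^{j-1}-\bm\lambda^j,&
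\dot{\bm\lambda}^j&=\bm z^j-\bm\lambda^j-\cL\bm z^{j+1},\qquad j=1,\dots,\bar p .
\end{aligned}\right.
\end{equation}
For directed graphs with a known modulus, choose $\theta>0$ with $(p-1)\theta<c_0$, set $\bm z^0=\bm x-\bm b$, and take
\begin{equation}\label{eq:filter}
\left\{
\begin{aligned}
\dot{\bm x}&=-\nabla f(\bm x)-\bm\lambda,\qquad
\dot{\bm\lambda}=-\cL\bm\lambda+\bm z^{p-1},\\
\dot{\bm z}^j&=-\cL\bm z^j+\theta^{-1}(\bm z^{j-1}-\bm z^j),\qquad j=1,\dots,p-1 .
\end{aligned}\right.
\end{equation}
Here a multi-stage consensus filter sits inside the loop of \eqref{eq:LZH}.

\begin{remark}
The three designs pay for their order with extra gradients, symmetric weights and knowledge of $c_0$, respectively. The main theorem shows that one cannot avoid all three.
\end{remark}

\section{Main Results}

We first express the error on a simple test family as a ratio of polynomials. We then use stability on other, directed, graphs to bound the growth of the denominator. This yields the barrier. Finally, we analyze the three designs.

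\subsection{Equilibrium analysis}\label{sec:eq}

Consider a tuning-free algorithm. Let $\xi^0$ be the equilibrium of a single agent with cost $\frac12\|x\|^2$ and zero resource. We need costs that change the curvature seen by the algorithm without moving this equilibrium.

Let $\mathcal T\subset\R$ consist of $0$ and the first coordinates of the points $Q_j(\xi^0)$. Choose a continuously differentiable nondecreasing function $\zeta$ with $\zeta(t)=t$ and $\zeta'(t)=0$ for $t\in\mathcal T$. For $h\in(0,1]$, define the \emph{test cost} $f^h$ by
\[
\nabla f^h(x)=x+(1-h)\big(\zeta(e_1^Tx)-e_1^Tx\big)e_1 .
\]
It is $h$-strongly convex. At the origin and at each $Q_j(\xi^0)$, it has the same gradient as $\frac12\|x\|^2$, and its Hessian is $\diag(h,1,\dots,1)$. If $\mathcal T=\{0\}$, we take $\zeta=0$, so that $f^h$ is quadratic. This is always the case for a linear rule.

Let $f_i=f^{h_i}$ and $\bm b=0$. On every graph of the class, $\bm x^*=0$ and the equilibrium is $1_N\otimes\xi^0$. With $H=\diag(h_1,\dots,h_N)$, the Jacobian there is $-J(H,L/\eps)$, where
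\begin{equation}\label{eq:J}
J(H,B)=I\otimes A+H\otimes G+B\otimes K .
\end{equation}
The real $r\times r$ matrices $A,G,K$ depend only on the rule. Denote the partial derivatives of $F$ at the equilibrium by $F_\xi,F_1,\dots,F_k,F_u,F_b$, where $F_j$ refers to the $j$th gradient. Then
\[
G=-\sum_{j=1}^kF_je_1e_1^TDQ_j,\qquad A=-F_\xi-\sum_{j=1}^kF_jDQ_j-G,\qquad K=-F_uDY .
\]
In particular,
\begin{equation}\label{eq:rank}
\rank G\le k,\qquad\rank K\le m .
\end{equation}
By Lemma~\ref{lem:standard}, $J(H,L)$ is nonsingular for all graphs of the class and all $h_i\in(0,1]$.

The \emph{test instance} $(h,N)$, for $N\ge2$, is the complete graph with all weights equal to $w=1/N$, together with the costs $f_1=f^h$ and $f_2=\dots=f_N=\frac12\|x\|^2$. By the implicit function theorem, $\bar{\bm x}$ and $\bm x^*$ are differentiable in $\bm b$. Put $\bm b=\col(te_1,0,\dots,0)$ and define
\[
S=\frac{d}{dt}\Big|_{t=0}e_1^T\bar x_1(\eps),\qquad
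E(h,N,\eps)=\frac{d}{dt}\Big|_{t=0}e_1^T\big(\bar x_1(\eps)-x_1^*\big).
\]
If the algorithm has order $p$, then \eqref{eq:order} gives $\bar{\bm x}=0$ at $t=0$. Dividing \eqref{eq:order} by $|t|$ and letting $t\to0$ then gives $E=O(\eps^p)$. For a linear rule, $E$ is a coordinate of the error itself at $t=1$.

Differentiating the optimality conditions shows that the derivative of $e_1^Tx_1^*$ is $h^{-1}/(h^{-1}+N-1)$. Hence
\begin{equation}\label{eq:E}
E=S-\frac{w}{\ell},\qquad \ell=\ell(h,w)=w+(1-w)h .
\end{equation}
On vectors $(v_1,v_2,\dots,v_2)$, the Laplacian of the test instance acts as the idempotent matrix
\[
\Pi_w=\alpha\beta^T,\qquad\alpha=\col(1-w,-w),\quad\beta=\col(1,-1).
\]
Introduce the matrix $M(h,\mu)=A+hG+\mu K$ and the polynomials
\[
\chi(h,\mu)=\det M(h,\mu),\qquad
\Psi(h,w,\mu,\nu)=\det J\big(\diag(h,1),\,\nu I_2+(\mu-\nu)\Pi_w\big).
\]
Since $\Pi_0$ is triangular with diagonal $(1,0)$,
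\begin{equation}\label{eq:split}
\Psi(h,0,\mu,\nu)=\chi(h,\mu)\,\chi(1,\nu).
\end{equation}

Now let $\mu=1/\eps$ and $J_0=J(\diag(h,1),\mu\Pi_w)$. This matrix is nonsingular, being the restriction of $J(H,\mu L)$ to an invariant subspace. The derivative of the equilibrium in $t$ lies in that subspace, and its coordinates $\xi'$ satisfy
\begin{equation}\label{eq:lin}
J_0\xi'=v,\qquad S=o^T\xi',\qquad\text{where } v=e_1\otimes F_be_1,\quad o=e_1\otimes(DX)^Te_1 .
\end{equation}
Cramer's rule gives
\begin{equation}\label{eq:cramer}
\Psi(h,w,\mu,0)\,S=\Theta(h,w,\mu),
\end{equation}
where $\Theta=o^T\adj(J_0)\,v$ is a polynomial.

\subsection{A determinant inequality}

The Laplacian of an undirected graph is self-adjoint on every invariant subspace. The next lemma shows that any amount of asymmetry lets it reproduce an open set of complex matrices. The construction combines two classical devices, equitable partitions \cite{GR} and cyclic covers \cite{GT}.

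\begin{lemma}\label{lem:graph}
Let $\delta\in(0,1]$, let $D=\diag(d_1,d_2,d_3)$ have positive rational entries, and let $Z\in\mathbb C^{3\times3}$ satisfy $|Z_{ij}|<\delta/6$. Let $H=\diag(h_1,h_2,h_3)$. Then there are a graph in $\sG_\delta$ and a diagonal matrix $\tilde H$ with entries in $\{h_1,h_2,h_3\}$ such that every eigenvalue of $J(H,D(I-Z))$ is an eigenvalue of $J(\tilde H,L)$.
\end{lemma}

\begin{proof}
Choose $\Lambda>0$ so that the numbers $N_j=\Lambda/d_j$ are integers. Take three classes $\mathcal V_j$ of $3N_j$ nodes. Label each node $v$ by a cube root of unity $\omega_v$, using each root $N_j$ times in $\mathcal V_j$. For $u\in\mathcal V_i$ and $v\in\mathcal V_j$, set
\[
a_{uv}=\frac{d_id_j}{9\Lambda}\Big(1+6\,\mathrm{Re}\,(Z_{ij}\omega_u\bar\omega_v)\Big).
\]
The self-loops affect neither the Laplacian nor the balance, and may be deleted at the end. Both $a_{uv}$ and $a_{vu}$ lie strictly between $1-\delta$ and $1+\delta$ times the same positive number. So all weights are positive and \eqref{eq:asym} holds.

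The sums of $\omega_v$ and of $\omega_v^2$ over any class vanish. Therefore
\[
\sum_{v\in\mathcal V_j}a_{uv}=\frac{d_i}{3},\qquad
\sum_{u\in\mathcal V_i}a_{uv}=\frac{d_j}{3},\qquad
\sum_{v\in\mathcal V_j}a_{uv}\omega_v=d_iZ_{ij}\omega_u .
\]
By the first two identities, each node of $\mathcal V_i$ has in-degree and out-degree $d_i$, so the graph is in $\sG_\delta$. Let $\Omega$ be the matrix with three columns given by $\Omega_{vj}=\omega_v$ for $v\in\mathcal V_j$, and $\Omega_{vj}=0$ otherwise. By the third identity, $L\Omega=\Omega D(I-Z)$. Let $\tilde H$ equal $h_j$ on $\mathcal V_j$, so that $\tilde H\Omega=\Omega H$. Then
\[
J(\tilde H,L)(\Omega\otimes I_r)=(\Omega\otimes I_r)\,J(H,D(I-Z)),
\]
and the claim follows because $\Omega$ is injective.
\end{proof}

The following inequality is the core of the paper. Its exponent is $k$, and neither $r$ nor $m$ appears in it.

\begin{lemma}\label{lem:key}
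Let $\delta\in(0,1]$ and $\rank G\le k$. Suppose that $J(H,L)$ is nonsingular for every graph in $\sG_\delta$ and every diagonal $H$ with entries in $\{h,1,\eta\}$. Then, for all $w\in[0,1]$ and $\mu\ge\nu>0$,
\begin{equation}\label{eq:key}
|\Psi(h,w,\mu,\nu)\,\chi(\eta,\nu)|\le\Big(\frac{50\mu}{\delta^2\nu}\Big)^{k}\,|\chi(h,\nu)\,\chi(1,\nu)\,\chi(\eta,\mu)| .
\end{equation}
\end{lemma}

\begin{proof}
By continuity we may assume that $\mu$ and $\nu$ are rational. We use a family of matrices with fixed eigenvalues $\mu,\nu,\nu$, along which the eigenvalue $\mu$ passes from the third class to the first two. Put $\kappa=\delta\nu/(7\mu)$ and $\rho=\delta^2\nu/(49\mu)$. For $z\in\mathbb C$, let
\[
P(z)=\begin{bmatrix}\kappa\alpha\\1\end{bmatrix}\begin{bmatrix}\kappa^{-1}z\beta^T&1-z\end{bmatrix}
=\begin{bmatrix}z\Pi_w&\kappa(1-z)\alpha\\ \kappa^{-1}z\beta^T&1-z\end{bmatrix}.
\]
Since $\beta^T\alpha=1$, this is an idempotent of rank one. Define
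\[
B(z)=\nu I_3+(\mu-\nu)P(z),\qquad H=\diag(h,1,\eta),\qquad\varphi(z)=\det J(H,B(z)).
\]
Both $B(0)$ and $B(1)$ are block triangular, so
\begin{equation}\label{eq:ends}
\varphi(0)=\chi(h,\nu)\chi(1,\nu)\chi(\eta,\mu),\qquad\varphi(1)=\Psi(h,w,\mu,\nu)\chi(\eta,\nu).
\end{equation}

(i) \emph{The polynomial $\varphi$ has no zero with $|z|\le\rho$.} Write $B(z)=D(I-Z)$ with $D=\diag(\nu,\nu,\mu)$. The entries of $\alpha$ and $\beta$ have modulus at most one. Hence, for $|z|\le\rho$ and $i,j\le2$,
\[
|Z_{ij}|\le\frac{\mu\rho}{\nu}=\frac{\delta^2}{49},\qquad
|Z_{i3}|\le\frac{\mu\kappa(1+\rho)}{\nu}\le\frac{50\delta}{343},\qquad
|Z_{3j}|\le\frac\rho\kappa=\frac\delta7,\qquad
|Z_{33}|\le\rho .
\]
All four bounds are below $\delta/6$, so $\varphi(z)\ne0$ by Lemma~\ref{lem:graph}.

(ii) \emph{The degree of $\varphi$ is at most $k$.} The matrices $M_\mu=M(\eta,\mu)$ and $M_\nu=M(\eta,\nu)$ are invertible, by Lemma~\ref{lem:graph} with $Z=0$ and all three curvatures equal to $\eta$. We have
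\[
J(\eta I_3,B(z))=P(z)\otimes M_\mu+(I_3-P(z))\otimes M_\nu .
\]
The determinant of this matrix is $\det M_\mu\,(\det M_\nu)^2$, independently of $z$. Its inverse is $I_3\otimes M_\nu^{-1}+P(z)\otimes(M_\mu^{-1}-M_\nu^{-1})$. With $\Delta=\diag(h-\eta,1-\eta,0)$, it follows that
\[
J(H,B(z))\,J(\eta I_3,B(z))^{-1}=I+\Delta\otimes GM_\nu^{-1}+\Delta P(z)\otimes G(M_\mu^{-1}-M_\nu^{-1}).
\]
The last block row on the right is $[\,0\ \ 0\ \ I_r\,]$. So the determinant equals that of the leading $2r\times2r$ block. This block is $C_0+zC_1$, with $C_0$ constant and
\[
C_1=\big(\diag(h-\eta,1-\eta)\,\Pi_w\big)\otimes G(M_\mu^{-1}-M_\nu^{-1}).
\]
Since $\Pi_w$ has rank one, $\deg\varphi\le\rank C_1\le k$.

(iii) Let $z_j$ be the zeros of $\varphi$. By (i) and (ii),
\[
|\varphi(1)/\varphi(0)|=\prod_j|1-1/z_j|\le(1+1/\rho)^k\le\big(50\mu/(\delta^2\nu)\big)^k .
\]
Together with \eqref{eq:ends}, this proves \eqref{eq:key}.
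\end{proof}

\subsection{The order barrier}

By \eqref{eq:E}, the optimal response has a pole along the curve $\ell=0$. An accurate algorithm must nearly reproduce this pole. The curve reaches the point $h=w=0$, where \eqref{eq:key} limits how small the denominator can be. The next lemma makes this argument precise, in a form that we use twice.

\begin{lemma}\label{lem:alg}
Let $\chi\not\equiv0$ and $\Psi$ be any real polynomials that satisfy \eqref{eq:split}, and that satisfy \eqref{eq:key} for all $h,\eta\in(0,1]$, $w\in[0,1]$ and $\mu\ge\nu>0$. Suppose that $\nu^{q'}$ has a nonzero coefficient $c_*$ in $\chi(1,\nu)$, and let $\psi(h,w,\mu)$ be the coefficient of $\nu^{q'}$ in $\Psi$. Suppose also that there is a polynomial $\Theta(h,w,\mu)$ with $\psi S=\Theta$ on all test instances, where $w=1/N$ and $\mu=1/\eps$. Then, for all but finitely many $N$, and for each such $N$ all but finitely many $h\in(0,1]$,
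\begin{equation}\label{eq:lower}
\liminf_{\eps\to0}\ \eps^{-k}\,|E(h,N,\eps)|>0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\chi(h,\mu)=h^{i_0}(\chi_0(\mu)+O(h))$ with $\chi_0\not\equiv0$, and let $j_0=\deg\chi_0$. In the first two steps we take $\nu>0$ with $\chi_0(\nu)\ne0$.

(i) \emph{Degree of $\psi$.} Divide \eqref{eq:key} by $\eta^{i_0}$ and let $\eta\to0$. For fixed $h,w,\nu$, this gives $\Psi=O(\mu^{j_0+k})$ as $\mu\to\infty$. The coefficients of the higher powers of $\mu$ thus vanish on an open set of $(h,w,\nu)$, and hence identically. So $\deg_\mu\psi\le j_0+k$.

(ii) \emph{Divisibility.} Put $\eta=h$ in \eqref{eq:key} and cancel $\chi(h,\nu)$, which is nonzero for small $h>0$. For fixed $w,\mu,\nu$, this gives $\Psi=O(h^{i_0})$ as $h\to0$. As in (i), it follows that $h^{i_0}$ divides $\Psi$. Write $\psi=h^{i_0}\tilde\psi$. By \eqref{eq:split},
\begin{equation}\label{eq:corner}
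\tilde\psi(0,0,\mu)=c_*\chi_0(\mu).
\end{equation}

(iii) \emph{Degree of the numerator.} By \eqref{eq:E}, we have $\ell\psi E=\Xi$, where $\Xi=\ell\Theta-w\psi$ is a polynomial. Let $\Xi_0(h,w)$ and $\tilde\psi_0(h,w)$ be the coefficients of $\mu^{j_0}$ in $\Xi$ and $\tilde\psi$. On the curve $h=-w/(1-w)$ we have $\ell=0$, so $\Xi_0=-wh^{i_0}\tilde\psi_0$ there. By \eqref{eq:corner}, $\tilde\psi_0(0,0)\ne0$. Hence $\Xi_0$ is nonzero on this curve for small $w\ne0$, and $\Xi_0$ is not the zero polynomial.

It follows that $\Xi_0(h,1/N)\ne0$ outside exceptional sets of the stated kind. For such $(h,N)$, the degree of $\Xi$ in $\mu$ is at least $j_0$, while that of $\psi$ is at most $j_0+k$. Now $\ell\psi E=\Xi$ gives \eqref{eq:lower}.
\end{proof}

\begin{theorem}\label{thm:barrier}
Let $\delta\in(0,1]$, and let \eqref{eq:class} be tuning-free over $\sG_\delta$ with $k$ gradient evaluations. Then \eqref{eq:lower} holds for all but finitely many $N$, and for each such $N$ all but finitely many $h\in(0,1]$. In particular, the order is at most $k$, for all values of $n$, $r$ and $m$.
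\end{theorem}

\begin{proof}
By Section~\ref{sec:eq}, Lemma~\ref{lem:key} applies for all $h,\eta\in(0,1]$. Stability on the one-node graph gives $\chi(1,0)\ne0$. In view of \eqref{eq:split} and \eqref{eq:cramer}, Lemma~\ref{lem:alg} applies with $q'=0$. Order $p$ implies $E=O(\eps^p)$, so $p\le k$.
\end{proof}

\begin{remark}
The error in Theorem~\ref{thm:barrier} occurs on a complete undirected graph. It is forced by the requirement that the same rule be stable on the slightly asymmetric graphs of Lemma~\ref{lem:graph}.
\end{remark}

Theorem~\ref{thm:barrier} concerns a fixed rule and uses costs of arbitrarily small curvature. The next result holds for a single value of $\eps$, so the rule may be chosen after $\eps$. Some normalization is then necessary, since a rule could multiply $u_i$ by a further large gain.

\begin{theorem}\label{thm:uniform}
For all $r,k$, $\delta\in(0,1]$ and $\Gamma\ge1$, there is $c\in(0,1)$ with the following property. Let $\eps\in(0,1]$ and $0<\eta\le c\eps^k$. Suppose that, for this $\eps$, algorithm \eqref{eq:class} has a unique and locally exponentially stable equilibrium for every graph in $\sG_\delta$, all $\bm b$ and all costs satisfying Assumption~\ref{as:cost} with $c_0=\eta$. Suppose also that $A$ is invertible and that
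\begin{equation}\label{eq:gains}
\|A^{-1}G\|\le\Gamma,\qquad\|A^{-1}K\|\le\Gamma,\qquad\|(A+G)^{-1}A\|\le\Gamma .
\end{equation}
Then $|E(h,N,\eps)|\ge c\eps^k$ for some $h\in[\frac12,1]$ and some $N\in\{2,\dots,2r+3\}$.
\end{theorem}

\begin{proof}
By scaling the weights, $J(H,L)$ is nonsingular for all graphs in $\sG_\delta$ and all $h_i\in[\eta,1]$. Multiplying $A,G,K,F_b$ on the left by $A^{-1}$ preserves this property, as well as \eqref{eq:rank} and $S$. So we may assume $A=I$. Let $\mu=1/\eps$ and $\psi(h,w)=\Psi(h,w,\mu,0)$. Let $\|\psi\|>0$ be the largest modulus of a coefficient of $\psi$. The constants $C_i$ below depend only on $r,k,\delta,\Gamma$.

Take $c\le1/(4\Gamma)$. For $\nu\in[1/(8\Gamma),1/(4\Gamma)]$ we have $\|\eta G+\nu K\|\le\frac12$, and so $|\chi(\eta,\nu)|\ge2^{-r}$. For these $\nu$, for $h\in[\frac12,1]$ and for $w\in[0,1]$, inequality \eqref{eq:key} gives $|\Psi|\le C_1\mu^k|\chi(\eta,\mu)|$. The polynomial $\Psi$ has degree at most $2r$ in each of $h,w,\nu$, and all norms on the space of such polynomials are equivalent. Hence $\|\psi\|\le C_2\mu^k|\chi(\eta,\mu)|$.

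By \eqref{eq:split}, $\psi(\eta,0)=\chi(\eta,\mu)\det(I+G)$, and $|\det(I+G)|\ge\Gamma^{-r}$ by \eqref{eq:gains}. Thus
\[
\|\psi\|\le C_3\mu^k|\psi(\eta,0)|\le C_3\mu^k\big(|\psi(0,0)|+2\eta\|\psi\|\big).
\]
If $c\le1/(4C_3)$, the last term can be absorbed, and we get $\|\psi\|\le2C_3\mu^k|\psi(0,0)|$.

The polynomial $\Xi=\ell\Theta-w\psi$ has degree at most $2r+1$ in each of $h$ and $w$, and it satisfies $(\partial_h\Xi-\partial_w\Xi)(0,0)=\psi(0,0)$. The maximum of $|\Xi(h,1/N)|$ over the pairs $(h,N)$ in the statement is a norm on such polynomials. Since $\Xi=\ell\psi E$ at those pairs,
\[
|\psi(0,0)|\le C_4\max|\Xi|\le C_5\|\psi\|\max|E| .
\]
Therefore $\max|E|\ge\eps^k/(2C_3C_5)$, and it remains to take $c\le1/(2C_3C_5)$.
\end{proof}

Algorithm \eqref{eq:LZH} satisfies \eqref{eq:gains} with $\Gamma=2$.

Algorithms with integral action, such as that of \cite{Yi}, have a continuum of equilibria and so fall outside Definition~\ref{def:main}. For linear rules over $\sG_1$, this freedom does not help.

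\begin{theorem}\label{thm:continuum}
Let $F,X,Y,Q_1,\dots,Q_k$ be linear. Suppose that, for every graph in $\sG_1$, all strongly convex quadratic costs, all $\bm b$ and all $\eps>0$, every trajectory of \eqref{eq:class} converges, and the limits of $x_i$ and $Q_j(\xi_i)$ do not depend on the initial state. Then the conclusion of Theorem~\ref{thm:barrier} holds, with $\bar{\bm x}(\eps)$ the limiting allocation.
\end{theorem}

\begin{proof}
Take $\xi^0=0$ and quadratic test costs. The system is $\dot{\bm\xi}=-J\bm\xi+(I\otimes F_b)\bm b$ with $J=J(H,L/\eps)$. Convergence implies that the eigenvalues of $J$ have nonnegative real parts, that a zero eigenvalue is semisimple, and that the input lies in the range of $J$. Independence of the initial state, applied with $\bm b=0$, implies that $I\otimes X$ and all $I\otimes Q_j$ vanish on $\ker J$. Hence so does $I\otimes G$. These properties pass to invariant subspaces, for inputs in the subspace, because the projection onto $\ker J$ along the range of $J$ is a polynomial in $J$.

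We will twice use the following fact. If a square matrix depends polynomially on $(s,\nu)$ and has a kernel of dimension at least $d$ at the origin, then its determinant contains no monomial of total degree below $d$.

(i) \emph{Kernels.} A ring with weights $a_+$ and $a_-$ in its two directions lies in $\sG_1$. Its Laplacian has the eigenvalue $(a_++a_-)(1-\cos\frac{2\pi}N)+\mathrm i(a_+-a_-)\sin\frac{2\pi}N$, and every $\mu$ with $\mathrm{Re}\,\mu>0$ arises in this way. For such $\mu$, and for $\mu=0$, the matrix $M(h,\mu)$ is therefore a restriction of some $J(hI,L)$. Consequently,
\[
\mathcal K_\mu:=\ker M(h,\mu)=\ker G\cap\ker(A+\mu K)
\]
does not depend on $h\in(0,1]$. Let $q=\min_{\mu>0}\dim\mathcal K_\mu$.

(ii) \emph{Removing the permanent zero eigenvalues.} Let $\chi_s$ and $\Psi_s$ be defined like $\chi$ and $\Psi$, with $A+sI$ in place of $A$. Then $\chi_s=s^q(\hat\chi+O(s))$ as polynomials, and $\hat\chi(1,\cdot)\not\equiv0$ by semisimplicity. Semisimplicity at $\mu=0$ also shows that $q':=\dim\mathcal K_0-q\ge0$.

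The matrix $\nu I_2+(\mu-\nu)\Pi_w$ has the independent eigenvectors $\alpha$ and $1_2$, with eigenvalues $\mu$ and $\nu$. So the matrix that defines $\Psi$ vanishes on
\begin{equation}\label{eq:ker}
(\alpha\otimes\mathcal K_\mu)\oplus(1_2\otimes\mathcal K_\nu).
\end{equation}
Hence $\Psi_s=s^{2q}(\hat\Psi+O(s))$. For $s>0$, all the matrices $sI+J(H,L)$ are nonsingular, so $\chi_s$ and $\Psi_s$ satisfy \eqref{eq:split} and \eqref{eq:key} with $\delta=1$. Divide these relations by $s^{2q}$ and $s^{3q}$, respectively, and let $s\to0$. This shows that $\hat\chi$ and $\hat\Psi$ satisfy them too.

(iii) \emph{The coefficient of $\nu^{q'}$ in $\hat\chi(1,\nu)$ is nonzero.} By the fact above, $\chi_s(1,\nu)$ has no monomial of degree below $q+q'$. So $\hat\chi(1,\nu)$ vanishes to order at least $q'$ at $\nu=0$.

On the other hand, expand the eigenvalues of $M(1,\nu)$ in Puiseux series at $\nu=0$. Exactly $q$ of them are identically zero, and $\hat\chi(1,\nu)$ is the product of the others. Exactly $q'$ of those others vanish at $\nu=0$, and each of them has a leading term $c\nu^\varrho$ with $c\ne0$. As $\arg\nu$ runs through $(-\pi/2,\pi/2)$, the argument of this term sweeps an interval of length $\varrho\pi$. The eigenvalue stays in the closed right half-plane, so $\varrho\le1$. The order of vanishing is therefore at most $q'$.

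(iv) \emph{The error formula.} Fix a test instance and $\mu=1/\eps$. Then \eqref{eq:lin} holds for some $\xi'$. Let $J_{s,\nu}$ be the matrix whose determinant is $\Psi_s$, and consider
\[
\det\begin{bmatrix}J_{s,\nu}&v\\o^T&S\end{bmatrix}=S\,\Psi_s-o^T\adj(J_{s,\nu})\,v .
\]
At $s=\nu=0$, the bordered matrix annihilates $\ker J_0\times\{0\}$ and $\col(\xi',-1)$. By \eqref{eq:ker}, its kernel has dimension at least $2q+q'+1$. So the coefficient of $s^{2q}\nu^{q'}$ on the right is zero. This says that $\psi S=\Theta$, where $\psi$ is the coefficient of $\nu^{q'}$ in $\hat\Psi$, and $\Theta(h,w,\mu)$ is the coefficient of $s^{2q}\nu^{q'}$ in $o^T\adj(J_{s,\nu})v$.

Lemma~\ref{lem:alg}, applied to $\hat\chi$ and $\hat\Psi$, completes the proof.
\end{proof}

\subsection{Convergence and sub-optimality}

We now show that the barrier is attained. Let $\cS=\{\bm v:\sum_iv_i=0\}$. The matrix $\cL$ maps into $\cS$ and vanishes on $\cS^\perp$. On $\cS$ it satisfies $\bm v^T\cL\bm v\ge(\sigma/\eps)\|\bm v\|^2$.

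\begin{lemma}\label{lem:static}
Let Assumption~\ref{as:cost} hold and let the graph be in $\sG_1$. Let $R$ be a real polynomial with $R(0)=0$. Suppose that $R(\cL)$ has an inverse $U$ on $\cS$, with $\bm v^TU\bm v\ge-c_1\|\bm v\|^2$ for some $c_1<c_0$. Then the equation $\bm x-\bm b=-R(\cL)\nabla f(\bm x)$ has a unique solution. It is feasible for \eqref{eq:problem}, and
\[
\|\bm x-\bm x^*\|\le\frac{\|U\|}{c_0-c_1}\,\|\bm b-\bm x^*\| .
\]
\end{lemma}

\begin{proof}
Let $P_\cS$ be the orthogonal projection onto $\cS$. The equation says that $\bm v=\bm x-\bm b$ lies in $\cS$ and is a zero of $\Phi(\bm v)=P_\cS\nabla f(\bm b+\bm v)+U\bm v$. This map is strongly monotone on $\cS$ with modulus $c_0-c_1$, so it has a unique zero by Lemma~\ref{lem:standard}. At $\bm v^*=\bm x^*-\bm b$ we have $\Phi(\bm v^*)=U\bm v^*$. Strong monotonicity then gives $(c_0-c_1)\|\bm v-\bm v^*\|\le\|U\bm v^*\|$.
\end{proof}

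\begin{theorem}\label{thm:designs}
Let Assumption~\ref{as:cost} hold and let $\eps>0$. In each case below, the algorithm has a unique equilibrium, which is globally asymptotically stable and locally exponentially stable. Its allocation is feasible and satisfies $\|\bar{\bm x}(\eps)-\bm x^*\|\le\gamma\,(\eps/\sigma)^p\|\bm b-\bm x^*\|$.
\begin{enumerate}[1)]
\item Algorithm \eqref{eq:cascade} over $\sG_1$, with $\gamma=c_0^{-p}$.
\item Algorithm \eqref{eq:ladder} over $\sG_0$, with $\gamma=c_0^{-1}$.
\item Algorithm \eqref{eq:filter} over $\sG_1$ when $(p-1)\theta<c_0$, with $\gamma=\theta^{1-p}/(c_0-(p-1)\theta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
A tilde denotes the deviation from the equilibrium. The linearization of each design is the same design with quadratic costs. Hence each Lyapunov argument below also shows that the corresponding Jacobian is Hurwitz.

1) Apply Lemma~\ref{lem:static} to the stages in turn, with $R(t)=t$, $c_1=0$ and $\|U\|\le\eps/\sigma$. Each stage preserves the total resource, and hence $\bm x^*$. It multiplies the distance to $\bm x^*$ by at most $\eps/(c_0\sigma)$. This gives the unique equilibrium and the error bound. For $V_j=\frac12(\|\tilde{\bm x}^j\|^2+\|\tilde{\bm\lambda}^j\|^2)$, as in \cite{LZH},
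\[
\dot V_j\le-c_0\|\tilde{\bm x}^j\|^2+\sqrt{2V_j}\,\|\tilde{\bm x}^{j-1}\| .
\]
Since $\tilde{\bm x}^j\equiv0$ forces $\tilde{\bm\lambda}^j\equiv0$, the invariance principle shows that stage $j$ is globally asymptotically stable when $\tilde{\bm x}^{j-1}\equiv0$. The Jacobian of the cascade is thus block triangular with Hurwitz diagonal blocks.

Suppose inductively that the first $j-1$ stages converge. They then converge exponentially, so $\|\tilde{\bm x}^{j-1}\|$ is integrable and $V_j$ is bounded. The limit set of the first $j$ stages is nonempty, closed and invariant, and the earlier stages are at rest on it. It therefore contains the equilibrium. Local asymptotic stability now gives convergence.

2) At an equilibrium, $\bm\lambda^0=-\nabla f(\bm x)$, $\bm\lambda^j=\cL^j\bm\lambda^0$ and $\bm z^j=\bm\lambda^j+\cL\bm z^{j+1}$. The remaining equation is that of Lemma~\ref{lem:static} with $R(t)=\sum_{j=1}^{\bar p}t^{2j}+\iota t^{2\bar p+1}$. Since $\cL$ is symmetric, we may take $c_1=0$, and $\|U\|\le(\eps/\sigma)^p$. Let $V$ be half the squared distance of the whole state from the equilibrium. By symmetry the cross terms cancel, and
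\[
\dot V\le-c_0\|\tilde{\bm x}\|^2-\sum_{j=1}^{\bar p}\|\tilde{\bm\lambda}^j\|^2 .
\]
Along a trajectory with $\dot V\equiv0$, the first equation of \eqref{eq:ladder} gives $\tilde{\bm\lambda}^0=0$. The last one gives $\tilde{\bm z}^j=\cL\tilde{\bm z}^{j+1}$ with $\tilde{\bm z}^{\bar p+1}=0$. So all deviations vanish, and the invariance principle applies.

3) At an equilibrium, $\bm\lambda=-\nabla f(\bm x)$, $\bm z^{p-1}=\cL\bm\lambda$ and $\bm z^{j-1}=(I+\theta\cL)\bm z^j$. Thus $R(t)=t(1+\theta t)^{p-1}$. On $\cS$, the matrix $W=(I+\theta\cL)^{-1}$ has norm at most $(1+\theta\sigma/\eps)^{-1}$, and
\[
U=\cL^{-1}W^{p-1}=\cL^{-1}-\theta\sum_{j=1}^{p-1}W^j .
\]
So Lemma~\ref{lem:static} applies with $c_1=(p-1)\theta$ and $\|U\|\le\theta^{1-p}(\eps/\sigma)^p$. The variable $\bm y=\tilde{\bm\lambda}+\theta\sum_{j=1}^{p-1}\tilde{\bm z}^j$ satisfies $\dot{\bm y}=-\cL\bm y+\tilde{\bm x}$. Take
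\[
V=\frac12\|\tilde{\bm x}\|^2+\frac12\|\bm y\|^2+\frac{\theta^2}2\sum_{j=1}^{p-1}(p-j)\|\tilde{\bm z}^j\|^2 .
\]
Since $\tilde{\bm z}^0=\tilde{\bm x}$,
\begin{align*}
\dot V&\le-c_0\|\tilde{\bm x}\|^2+\theta\sum_{j=1}^{p-1}\tilde{\bm x}^T\tilde{\bm z}^j+\frac\theta2\sum_{j=1}^{p-1}(p-j)\big(\|\tilde{\bm z}^{j-1}\|^2-\|\tilde{\bm z}^j\|^2\big)\\
&=-\big(c_0-(p-1)\theta\big)\|\tilde{\bm x}\|^2-\frac\theta2\sum_{j=1}^{p-1}\|\tilde{\bm x}-\tilde{\bm z}^j\|^2 .
\end{align*}
Again $\tilde{\bm x}\equiv0$ forces $\tilde{\bm\lambda}\equiv0$, and the invariance principle applies.
\end{proof}

Combining the lower and upper bounds gives the optimal order.

\begin{corollary}\label{cor:table}
Let $k\ge1$ and $m\ge n$. The largest order of a tuning-free algorithm \eqref{eq:class} over $\sG_\delta$ is
\[
\min\{k,\lfloor m/n\rfloor\}\quad\text{if }0<\delta\le1,\qquad\qquad\lfloor m/n\rfloor\quad\text{if }\delta=0 .
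\]
If Definition~\ref{def:main} is restricted to costs with a prescribed modulus $c_0$, then the largest order is $\lfloor m/n\rfloor$ for every $\delta\in[0,1]$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:designs} provides algorithms of these orders. In view of Theorem~\ref{thm:barrier}, it remains to show that $p\le\lfloor m/n\rfloor$ in all cases.

Take two agents with $a_{12}=a_{21}=\frac12$ and the common cost $\frac{c_0}2\|x\|^2$. Linearize at $\bm b=0$ as in Section~\ref{sec:eq}, and let $-M_0$ be the Jacobian of a single agent. With $\mu=1/\eps$, put $T(\mu)=DX\,(M_0+\mu K)^{-1}F_b$. Separating the sum and the difference of the two states gives $\partial\bar x_1/\partial b_2=\frac12(T(0)-T(\mu))$, whereas $\partial x_1^*/\partial b_2=\frac12I_n$. So order $p$ forces the rational matrix $I_n-T(0)+T(\mu)$ to be $O(\mu^{-\lceil p\rceil})$. On the other hand,
\[
\det(M_0+\mu K)\,\det\big(I_n-T(0)+T(\mu)\big)=\det\begin{bmatrix}M_0+\mu K&-F_b\\DX&I_n-T(0)\end{bmatrix}
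\]
is a polynomial in $\mu$, and it is nonzero at $\mu=0$. Since $\rank K\le m$, the left side is $O(\mu^{m-n\lceil p\rceil})$. Hence $n\lceil p\rceil\le m$.
\end{proof}

\subsection{Numerical example}

First consider the example of \cite{LZH}. It has the unit-weight ring $1\to2\to3\to1$, the cost $f=\frac12(x_1^2+\frac14x_2^2+x_3^2)$ and $b_i=\frac13$. Each stage of \eqref{eq:cascade} multiplies the error by $(I+\cL\nabla^2f)^{-1}$. For $p=2$ this gives
\[
\bar{\bm x}(\eps)-\bm x^*=\frac{\eps^2}{6(4\eps^2+9\eps+6)^2}
\begin{bmatrix}16\eps^2+72\eps+57\\-32\eps^2-96\eps-60\\16\eps^2+24\eps+3\end{bmatrix}.
\]
At $\eps=0.01$, the second gradient evaluation lowers the norm of the error from about $4.2\times10^{-3}$ to about $3.8\times10^{-5}$.

Next we show how a second-order design with one evaluation fails. Take \eqref{eq:filter} with $n=1$, $p=2$, $\theta=\frac12$ and $\eps=\frac14$. Use the weight-balanced graph with unit weights and edges
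\[
\{1,2\}\to3\to\{4,5\}\to6\to\{1,2\}.
\]
Let agents $3$ and $6$ have the cost $\frac\eta2x^2$, and let the others have the cost $\frac12x^2$. For $\eta>\frac12$, the algorithm converges by Theorem~\ref{thm:designs}. On vectors $(s,s,t,-s,-s,-t)$, the Laplacian acts as $B=\left[\begin{smallmatrix}1&1\\-2&2\end{smallmatrix}\right]$. The determinant of the negated Jacobian on the corresponding invariant subspace is
\[
\theta^{-2}\det\big(I_2+(4B+8B^2)\diag(1,\eta)\big)=4\,(1496\eta-3).
\]
It is negative for $\eta\le1/500$. The Jacobian then has a positive eigenvalue, and the algorithm is unstable.

\section{Conclusions}

For tuning-free algorithms of the form \eqref{eq:class} over weight-balanced graphs, each order of accuracy requires one gradient evaluation and one transmitted vector per agent, and these suffice. The linear error bound of \cite{LZH} therefore cannot be improved within this class by adding memory or communication alone. The barrier needs both asymmetric weights and an unknown strong convexity modulus. Our lower bounds do not cover nonsmooth, time-varying or agent-dependent rules, or adaptive gains. They also use graphs of unbounded size, and we leave open the optimal order when a bound on the number of agents is known.

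\end{document}
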